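# A Counting Proof that Arrival Order Cannot Be Recovered from a Preferential Attachment Snapshot

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A snapshot of a growing network shows who is linked to whom, but not who came first. Sreedharan, Magner, Grama and Szpankowski showed that much of this information is lost in preferential attachment graphs with $n$ vertices and a fixed number $m\ge3$ of edges per arrival. The minimax probability of missing the arrival order tends to one, and the minimax expected number of misordered pairs is $\Theta(n^2)$. We give a short, self-contained proof of this theorem for every fixed $m\ge1$. It rests on one injection and uses no likelihood formula, degree statistics or graph symmetries. For uniformly shuffled labels, it also shows that any estimator is exactly right with probability at most $e^{O(n)}/n!$, and misorders a constant fraction of all pairs except with exponentially small probability.

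## Introduction

The order in which nodes joined a network can point to the first cases of an epidemic or to the oldest proteins in an interaction map. Often only the final network is on record, and one must ask how much of the order it retains. For the Barabási–Albert model [2], Sreedharan et al. [1] proved that no total order estimator is accurate, either exactly or approximately (Theorem 3.3 of their Supplementary Material). This impossibility theorem motivates their study of partial orders, and it is the subject of this paper.

**Our contributions.** We reprove the theorem by comparing two counts. A preferential attachment graph can be read from a table of pointers, each leading to an older vertex. The tables that arise in this way are equally likely. Dropping the word "older" multiplies their number by only $e^{O(n)}$ for fixed $m$, whereas shuffling the labels multiplies the number of equally likely outcomes by $n!$. An estimator can succeed on at most one outcome per shuffled table, so exact recovery fails. The resulting probability is small enough to survive a union bound over all nearly correct answers, so approximate recovery fails too.

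**Prior works.** The analysis in [1], which follows the conference paper [3], has two strands.

- Fano's inequality bounds the error probability in terms of the number of feasible orders. This uses a lemma that isomorphic feasible graphs are equiprobable, which in turn needs the recovery of edge directions by peeling. It also uses an estimate of the number of feasible orders due to Łuczak, Magner and Szpankowski [4]. The lemma is proved for the variant of the model in which degrees are updated after every edge.
- The bound on misordered pairs uses a linear number of degree-$m$ vertices and a well-separated family of permutations of them.

The simplest earlier argument of this kind that we know is that of Briend, Giraud, Lugosi and Sulem [5], for trees and a weighted displacement risk. They exchange two late leaves, compute the probability that the exchange is allowed, and invoke equiprobability of histories [6]. Bäumler, Briend and Jorritsma [7] permute indistinguishable vertices to obtain pointwise bounds for uniform recursive trees. Our proof has no need to find exchangeable vertices.

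Our tools are standard. Sampling by degree through a uniformly chosen edge end is the method of Batagelj and Brandes [8], and resolving it by following pointers is due to Sanders and Schulz [9]. The injection is the elementary principle that an observation with $K$ possible values improves the chance of guessing a secret by a factor of at most $K$; see [10]. Counting permutations by inversion tables is classical and is used for ranking problems in [11]. In a related spirit, Ismaili Alaoui, Namrata and Wild [12] compress unlabeled preferential attachment graphs by storing a spanning tree without labels. What we add is the observation that counting shuffled pointer tables proves the whole theorem.

## Results

We use the model of [1]. Let $[n]=\{1,\dots,n\}$, and let $S_n$ be the set of its permutations. The multigraph $G\sim\mathcal{PA}(n,m)$ starts from vertex $1$ with $m$ loops, each adding two to its degree. For $t=2,\dots,n$, vertex $t$ sends $m$ edges to older vertices. Given the current graph $G_{t-1}$, their endpoints are independent, and each equals $k$ with probability
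$$\frac{\deg_{t-1}(k)}{2m(t-1)}.$$

An *adversary* picks $\pi\in S_n$ and reveals $H=\pi(G)$. The *uniform adversary* picks $\pi$ uniformly and independently of $G$. An *estimator* $\phi$, possibly randomized, returns a permutation $\phi(H)$ as its guess for $\pi^{-1}$. Errors are measured as follows.

**Exact recovery:** $d_e(\sigma,\sigma')$ is $1$ if $\sigma\ne\sigma'$ and $0$ otherwise.

**Approximate recovery:** the Kendall distance $\tau(\sigma,\sigma')$ is the number of pairs $\{u,v\}$ that $\sigma$ and $\sigma'$ order differently. The *recall* of $\phi$ is $1-\mathbb E[\tau(\phi(H),\pi^{-1})]/\binom n2$.

For either distortion $d$, the *minimax risk* is
$$R_*(d)=\min_\phi\ \max_{\text{adversaries}}\ \mathbb E[d(\phi(H),\pi^{-1})].$$
Throughout, $N=n-1$.

**Theorem 1 (Infeasibility of total order recovery).** *Let $m\ge1$, $n\ge2$ and $G\sim\mathcal{PA}(n,m)$. Against the uniform adversary, every estimator $\phi$ satisfies*
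$$\Pr[\phi(H)=\pi^{-1}]\le\frac{e^{mN}}{N!}\tag{1}$$
*and, for every real $r\ge0$,*
$$\Pr[\tau(\phi(H),\pi^{-1})\le r]\le\left(\frac{e^{m+2}(r+N)}{N^2}\right)^{N}.\tag{2}$$
*Consequently, for fixed $m\ge1$ and $n\to\infty$,*
$$R_*(d_e)=1-o(1),\qquad R_*(\tau)=\Theta(n^2),$$
*and the recall of any estimator against the uniform adversary is at most $1-\Theta(1)$.*

For $m\ge3$, the last sentence is Theorem 3.3 of [1]. The complete proof is in the Methods. The Supplementary Material gives extensions and is not needed for Theorem 1.

## Discussion

A blind guess is right with probability $1/n!$. For fixed $m$, inequality (1) says that seeing the graph improves this by at most an exponential factor. The proof also applies to an estimator that sees the shuffled pointer table, which includes every edge direction.

The constant in the Kendall bound obtained from (2) is exponentially small in $m$. The Supplementary Material improves it to order $1/m$ by a slightly finer count. We do not determine the optimal constant.

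## Methods

**Pointer tables.** Give each vertex $v\in[n]$ the $2m$ *slots* $(v,1),\dots,(v,2m)$. The slots $(v,i)$ and $(v,m+i)$ stand for the two ends of the $i$th edge created by $v$.

A *table* consists of a root in $[n]$ and, for each non-root vertex $v$ and each $i\in[m]$, a pointer from $(v,i)$ to a slot of some other vertex. A *history* is a table with root $1$ in which every pointer leads to a vertex with a smaller label. Hence
$$\#\text{tables}=n\,(2mN)^{mN},\qquad \#\text{histories}=\prod_{t=2}^n\bigl(2m(t-1)\bigr)^m=(2m)^{mN}(N!)^m.\tag{3}$$

If the pointers of a table form no cycle, as in a history, we read a graph from it. From any slot, follow pointers until you reach a slot without one. The vertex owning that slot is the *value* of the starting slot. For each $v\in[n]$ and $i\in[m]$, join the value of $(v,i)$ to the value of $(v,m+i)$, which is $v$.

A uniformly random history $T$ yields $G\sim\mathcal{PA}(n,m)$. Indeed, the root receives $m$ loops. The $2m(t-1)$ slots of vertices $1,\dots,t-1$ are the edge ends of $G_{t-1}$, so exactly $\deg_{t-1}(k)$ of them have value $k$. Each pointer of $t$ picks one of these slots uniformly, independently of all other pointers. This is the attachment rule.

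Let $\pi(T)$ be the table obtained from $T$ by renaming every vertex $v$ as $\pi(v)$. The reading rule never compares labels, so the graph read from $\pi(T)$ is $\pi(G)=H$.

**Proof of Theorem 1.** By conditioning on the estimator's own randomness, we may assume that $\phi$ is deterministic.

*Exact recovery.* All pairs $(T,\pi)$ of a history and a permutation are equally likely. On the pairs for which $\phi(H)=\pi^{-1}$, the map
$$(T,\pi)\mapsto\pi(T)$$
is injective: the table $\pi(T)$ determines $H$, then $\phi(H)$ gives $\pi^{-1}$, and undoing the renaming gives $T$. By (3) and the inequality $N^N/N!\le e^N$,
$$\Pr[\phi(H)=\pi^{-1}]\le\frac{\#\text{tables}}{n!\cdot\#\text{histories}}=\frac1{N!}\left(\frac{N^N}{N!}\right)^m\le\frac{e^{mN}}{N!}.$$
This is (1).

*Approximate recovery.* The distance $\tau(\phi(H),\pi^{-1})$ is the number of inversions of $\phi(H)\circ\pi$. For each fixed $\sigma\in S_n$, applying (1) to the estimator $H\mapsto\sigma^{-1}\circ\phi(H)$ gives
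$$\Pr[\phi(H)\circ\pi=\sigma]\le e^{mN}/N!.$$
A permutation $\sigma$ is determined by the $N$ nonnegative integers $|\{s<t:\sigma(s)>\sigma(t)\}|$, $2\le t\le n$, whose sum is its number of inversions. So at most $\binom{\lfloor r\rfloor+N}{N}\le(r+N)^N/N!$ permutations have $r$ or fewer inversions. Summing over them,
$$\Pr[\tau(\phi(H),\pi^{-1})\le r]\le\frac{e^{mN}(r+N)^N}{(N!)^2}\le\left(\frac{e^{m+2}(r+N)}{N^2}\right)^N.$$
This is (2).

*Minimax risks.* Fix $m$. The worst adversary is at least as harmful as the uniform one, so (1) gives $R_*(d_e)=1-o(1)$. In (2) take $r=e^{-m-3}N^2-N$, which is positive for large $n$. The right side becomes $e^{-N}$, so every estimator satisfies
$$\mathbb E[\tau(\phi(H),\pi^{-1})]\ge(1-e^{-N})\,r=\Omega(n^2).$$
This bounds the recall. Since $\tau\le\binom n2$, it also gives $R_*(\tau)=\Theta(n^2)$. ∎

# Supplementary Material

## 1 Number of Feasible Orders

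Let $\Gamma(H)$ be the set of $\sigma\in S_n$ for which $\sigma(H)$ has positive probability under $\mathcal{PA}(n,m)$. The analysis in [1] imports from [4] the estimate $\log|\Gamma(G)|=n\log n-O(n\log\log n)$. Here the estimate follows from Theorem 1, with a smaller error term.

**Corollary 1.1.** *For fixed $m\ge1$ and $G\sim\mathcal{PA}(n,m)$, we have $\log|\Gamma(G)|=n\log n-O(n)$, both in expectation and with probability at least $1-e^{-N}$.*

*Proof.* We always have $\pi^{-1}\in\Gamma(H)$ and $|\Gamma(H)|=|\Gamma(G)|$. Applying (1) to the estimator that returns a uniform element of $\Gamma(H)$ gives
$$\mathbb E\bigl[1/|\Gamma(G)|\bigr]\le e^{mN}/N!.$$
By Jensen's inequality, $\mathbb E\log|\Gamma(G)|\ge\log N!-mN$. By Markov's inequality, $|\Gamma(G)|\ge N!\,e^{-(m+1)N}$ with probability at least $1-e^{-N}$. Finally, $|\Gamma(G)|\le n!$. ∎

## 2 Dependence on the Number of Edges

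**Proposition 2.1.** *In the setting of Theorem 1, both (1) and (2) remain true with $e^m$ replaced by $e^4m$. In particular, for fixed $m$,*
$$R_*(\tau)\ge(1-o(1))\,\frac{n^2}{e^7m}.$$

*Proof.* Give vertex $t$ the *epoch* $j(t)=\lceil m\sqrt{(t-1)/N}\,\rceil$. This is nondecreasing in $t$, equals $0$ for the root, and lies in $[m]$ otherwise. We count the tables $\pi(T)$ by first specifying the epoch of each renamed vertex. There are at most $nm^N$ ways to do so, and each identifies the root.

A pointer from a vertex of epoch $j$ must lead to another vertex of epoch at most $j$. There are at most $Nj^2/m^2$ such vertices. For $j=j(k+1)$ with $1\le k\le N$,
$$\frac{Nj^2}{m^2}\le\Bigl(\sqrt k+\frac{\sqrt N}{m}\Bigr)^2\le k\exp\Bigl(\frac2m\sqrt{N/k}\Bigr).$$
Since $\sum_{k\le N}k^{-1/2}\le2\sqrt N$, the number of tables of the form $\pi(T)$ is at most
$$nm^N\prod_{k=1}^N(2mk)^m\,e^{2\sqrt{N/k}}\le n\,(e^4m)^N\cdot\#\text{histories}.$$
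Use this count in the proof of Theorem 1, and take $r=N^2/(e^7m)-N$ in its last step. ∎

## 3 Other Graph Models

The conclusions of Theorem 1 on minimax risk and recall also hold in the following models, with $m$ fixed in the first two.

**Degrees updated after every edge.** Let $(t,i)$ point uniformly to a slot of an older vertex or to one of $(t,1),\dots,(t,i-1)$. This generates the variant in which each choice of an older vertex sees the edges already sent by $t$. Histories remain equally likely, and their number does not decrease. There are now at most $n(2mn)^{mN}$ tables. Thus (1) and (2) hold with an extra factor $(n/N)^{mN}\le e^m$.

**Uniform attachment.** Allow pointers only to slots of the form $(v,2m)$. Both counts in (3) are divided by $(2m)^{mN}$, so (1) and (2) are unchanged.

**Erdős–Rényi graphs.** Under the uniform adversary, $H$ is independent of $\pi$, so every estimator succeeds with probability $1/n!$. The rest of the proof applies with $e^m$ replaced by $1$.
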